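# Splitting of agents into winners and losers in multi-resource minority game dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-resource minority game, $N$ agents on a network imitate a winning neighbor with probability $p$, and the $k$ resources fall into two groups that are overcrowded in turn. We ask whether the agents also fall into groups, some winning persistently more often than others. We treat the case in which uninformed agents choose at random. For $p=1$, the stationary winners of a grouping state form a hard-core lattice gas with reciprocal fugacities. On every network of maximum degree at most five, they forget the initial state in $O(\ln N)$ rounds, whatever the group sizes. For equal groups and every $d\ge6$, almost every bipartite $d$-regular network instead sustains an initial advantage of either side for an exponentially long time. For general $p$, we locate the transition on bipartite near-Ramanujan networks of large degree $d$ and girth at least eight. It lies at $d(1-p)=2\ln\frac{d}{2e}+o(1)$ for equal groups, and at $d(1-p)\sim(k/k_{\max})\ln d$ when the larger group has $k_{\max}$ resources. Finally, for $p=1$ on a square lattice with at least three agents per site, inequality arises from a random start, after a long time, with probability $1/2$ if the groups have equal size and with probability $0$ otherwise.

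## I. Introduction

The minority game grew out of Arthur's El Farol problem [1] and was formalized by Challet and Zhang [2]. Agents repeatedly choose among options, and those on an uncrowded option win. Zhou *et al.* [3] studied a version in which agents copy successful neighbors on a network. Huang, Zhang, Dong, Huang and Lai [4] extended it to $k$ resources. They found that the resources divide into two groups whose attendances oscillate in antiphase. Later work addressed the control of such oscillations [5] and states with three groups [6].

These studies rest on simulation and mean-field theory. In particular, the theory of Ref. [4] takes the agents of the two groups to be well mixed over the network. A basic question is therefore left open: *when the resources form groups, do the agents form groups too?* Segregation and leadership are known in games whose agents carry individual strategies [7, 8]. Here all agents follow one rule and remember nothing, so a lasting difference between equivalent agents would be a collective effect.

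We show that such a difference can occur, and we find thresholds for it in the degree and in $p$. Throughout, we take the mutation probability $m=1$ used in the simulations of Ref. [4]. The mechanism is that, in a grouping state, today's winning resources are tomorrow's losing ones. Imitation then always fails, and a winner causes its neighbors to lose in the next round.

This turns the game into a probabilistic cellular automaton of the type that Holroyd, Marcovici and Martin [9] studied in connection with percolation games. They identified its reversible case, which corresponds to $p=1$, with a dynamics for the hard-core model. We use their idea together with known results on that model [10–14]. The condition of Weitz [10] does not cover unequal groups, for which one fugacity can be arbitrarily large, so we prove a bound that uses only the product of the two fugacities. A different criterion for two fugacities is given in Ref. [15].

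For $p<1$ the hard-core correspondence is lost. Ergodicity is known for some one-dimensional automata of this type [9, 16], but we know of no earlier sharp threshold on finite undirected networks. The constant $e$ in our threshold is the one found by Karp and Sipser [17], and by Holroyd and Martin [18] for games on Poisson trees.

Section II defines the model, Sec. III states the main results, and Sec. IV proves them. Section V treats a lattice example, and Sec. VI concludes.

## II. Multi-resource minority game model

The agents occupy the vertices of a simple undirected graph $G=(V,E)$, with $|V|=N$ and all degrees between $1$ and $d$. The neighbors of $x$ form the set $\partial x$, which does not contain $x$.

In round $t$, each agent selects one of $k\ge2$ resources, and $n_s(t)$ denotes the attendance of resource $s$. The resource and its agents *win* if $n_s(t)\le N/k$. In the next round each agent is *informed* with probability $p\in(0,1]$, independently. An informed agent with at least one winning neighbor copies the resource of a uniformly chosen winning neighbor. Every other agent draws uniformly from all $k$ resources. This is the model of Ref. [4] with $m=1$.

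Let $g_1,g_2$ partition the resources into nonempty groups of sizes $k_1,k_2$, and put $\theta_i=k_i/k$. Group indices are read modulo 2. The game *follows the grouping state* $(g_1,g_2)$ as long as the winning resources in round $t$ are exactly those of $g_t$.

It is convenient to introduce the *clocked game*, in which the agents on $g_t$ are declared the winners of round $t$. Driven by the same random choices, the two games coincide as long as the grouping state is followed. Let $\eta_t(x)\in\{0,1\}$ indicate that $x$ wins round $t$ of the clocked game. An agent who copies always loses. Given the past, the variables $\eta_t(x)$ are therefore independent, with

$$
\Pr[\eta_t(x)=1]=\theta_t\Big[1-p+p\prod_{y\in\partial x}\big(1-\eta_{t-1}(y)\big)\Big]. \tag{1}
$$

We use two initial conditions. In the *random start*, all agents draw uniformly from all resources. The second is defined on a regular bipartite network with sides $V_1,V_2$ of size $n=N/2$. In the start *biased toward* $V_2$, the agents of $V_2$ draw uniformly from all resources, and those of $V_1$ draw uniformly from $g_1$. Bias toward $V_1$ is defined symmetrically.

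Positive constants $c,C$ may depend on $k,d,p$, but not on $G$ or $N$. *Overwhelming probability* means probability at least $1-Ce^{-cN}$. For a family of networks and a given grouping state, we distinguish two behaviors.

* The agents **relax** if, for any two initial states of Eq. (1), the laws of $\eta_t$ differ by at most $CNe^{-ct}$ in total variation.
* The agents **split** if the true game, biased toward either side, has the following property with overwhelming probability. For all $t\le e^{cN}$ it follows the grouping state, and the favored side collects at least $cN$ more wins than the other in rounds $t$ and $t+1$ together.

Relaxation implies equal treatment of equivalent agents. It gives a unique stationary law of period two, and $\mathbb E[\eta_t(x)\mid\eta_s]$ is within $\min\{1,CNe^{-c(t-s)}\}$ of its stationary value. Summing over pairs of times, the success rate $R_x=T^{-1}\sum_{t=1}^T\eta_t(x)$ satisfies
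$$\mathbb E(R_x-\bar R_x)^2\le C(\ln N)/T,$$
where $\bar R_x$ does not depend on the initial state. On a vertex-transitive network, $\bar R_x$ does not depend on $x$ either.

## III. Main results

We first record that the clocked game describes the true one for a very long time.

**Proposition 1.** *From the random start, let $g_2$ be the set of resources that win in round 0. As $N\to\infty$, it is a nonempty proper subset with probability tending to one, and each such subset has a positive limiting probability. Conditionally on any of them, the game follows $(g_1,g_2)$ for $e^{cN}$ rounds with overwhelming probability. From a biased start, it likewise follows the prescribed grouping state.*

The *double cover* $\hat G$ has two layers $V\times\{1\}$ and $V\times\{2\}$, with $(x,1)$ adjacent to $(y,2)$ when $y\in\partial x$. Let $I_t$ consist of the winners of round $t$, placed in layer $t$, and those of round $t-1$, placed in layer $t-1$. Layer indices are also read modulo 2.

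**Theorem 1.** *Let $p=1$.*

*(i) On every network, the law of $I_t$ in the clocked game converges to the hard-core measure on the independent sets of $\hat G$,*
$$
\pi(I)\propto\lambda_1^{|I\cap\text{layer }1|}\,\lambda_2^{|I\cap\text{layer }2|},\qquad \lambda_1=\frac{k_1}{k_2}=\frac1{\lambda_2}. \tag{2}
$$

*(ii) On networks of maximum degree at most five, the agents relax, for all $k_1,k_2$.*

*(iii) For $k_1=k_2$ and each $d\ge6$, the agents split on a fraction $1-o(1)$ of the bipartite $d$-regular networks, as $N\to\infty$.*

Part (i) gives the oscillations exactly. If $\rho_i$ is the mean density of layer $i$ under $\pi$, the mean attendance of a resource in $g_1$ alternates between $N\rho_1/k_1$ and $N(1-\rho_2)/k_1$. For equal groups on a large square lattice, $\rho_1=\rho_2$ tends to the hard-square density, numerically $0.22657$ [19]. Treating the four neighbors as independent would give $2\rho=(1-\rho)^4$, or $\rho\approx0.202$.

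For general $p$, let $\mathcal G_d$ be the family of connected bipartite $d$-regular graphs with no cycle shorter than eight, whose adjacency eigenvalues other than $\pm d$ have modulus at most $3\sqrt d$. When $d-1$ is a prime congruent to 1 modulo 4, this family contains arbitrarily large vertex-transitive graphs [20].

**Theorem 2.** *Fix $k_1,k_2$ and $\delta\in(0,1)$, and let $k_{\max}=\max(k_1,k_2)$. For all sufficiently large $d$, the following hold on $\mathcal G_d$.*

*(i) If $k_1=k_2$, the agents relax when $d(1-p)\ge2\ln\frac d{2e}+\delta$, and they split when $d(1-p)\le2\ln\frac d{2e}-\delta$.*

*(ii) For any group sizes, the agents relax when $d(1-p)\ge(1+\delta)\frac{k}{k_{\max}}\ln d$, and they split when $d(1-p)\le(1-\delta)\frac{k}{k_{\max}}\ln d$.*

On these networks, a fraction of order $(\ln d)/d$ of uninformed decisions is thus necessary and sufficient to erase an inherited advantage. Equal groups require the most.

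## IV. Theory

We repeatedly use the bounded-differences inequality in the following form. Suppose a function depends on at most $CN$ independent variables, each of which can change it by at most $C$. For fixed $\epsilon>0$, it then lies within $\epsilon N$ of its mean with overwhelming probability. After decreasing $c$, a union bound extends any such estimate to $e^{cN}$ rounds.

### A. Formation and lifetime of grouping states

*Proof of Proposition 1.* For the random start, the vector $(n_s(0)-N/k)/\sqrt N$ converges to a nondegenerate centered Gaussian on the hyperplane of zero sum. This gives the statements about round 0. For a biased start, the mean attendance is $N/(2k)$ on $g_2$ and $N/(2k)+N/(2k_1)>N/k$ on $g_1$. Hence exactly $g_2$ wins round 0, with overwhelming probability.

Now fix $(g_1,g_2)$ and run the clocked game from either start, without conditioning. Give each agent a uniform draw in every round, whether or not it is used. Let $\xi_t(x)$ indicate that this draw lies in $g_t$. A winner always holds its own draw, so $\eta_t\le\xi_t$. For $t\ge1$ it follows that
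$$
\eta_t(x)\ge\xi_t(x)\prod_{y\in\partial x}\big(1-\xi_{t-1}(y)\big).
$$
The right side has mean at least $k^{-d-1}$. With overwhelming probability, round $t$ therefore has at least $k^{-d-1}N/2$ winners. The same holds in round 0. The fraction $f_t$ of agents with a winning neighbor is then at least $k^{-d-1}/(2d)$.

Given $\eta_t$, the resources of the winners are independent and uniform on $g_t$. Thus
$$
\mathbb E[n_s(t+1)\mid\eta_t]=\frac Nk+pf_tN\times
\begin{cases}-1/k,&s\in g_{t+1},\\ 1/k_t-1/k,&s\in g_t.\end{cases}
$$
By bounded differences, the resources within capacity in round $t+1$ are exactly those of $g_{t+1}$, with overwhelming probability. A union bound covers $e^{cN}$ rounds. Conditioning on the outcome of round 0 multiplies the failure probability by at most a constant. ∎

### B. Exact solution and critical degree for $p=1$

*Proof of Theorem 1(i).* By Eq. (1), $I_t$ is an independent set for $t\ge1$. In round $t$, each vertex of layer $t$ with no occupied neighbor becomes occupied with probability $\theta_t=\lambda_t/(1+\lambda_t)$, independently. This resamples the layer from its conditional law under $\pi$, so $\pi$ is invariant. From any state, the empty set is reached in two rounds with positive probability. The chain therefore converges to $\pi$. ∎

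*Proof of Theorem 1(ii).* Consider the hard-core measure with fugacities (2) on an induced subgraph $F$ of $\hat G$. For $v\in F$, let $q$ be the occupation probability of $v$, and define the total influence
$$
D(F,v)=\sum_{u\in F}\big|\Pr[u\in I\mid v\in I]-\Pr[u\in I\mid v\notin I]\big|.
$$
We first bound $D$ uniformly. We use Weitz's recursion [10] with the square-root weights of Refs. [21, 22].

Let $u_1,\dots,u_l$ be the neighbors of $v$ in $F$. Let $q_i$ be the occupation probability of $u_i$ in $F_i=F-\{v,u_1,\dots,u_{i-1}\}$. Then
$$
\frac q{1-q}=\lambda_v\prod_{i=1}^l(1-q_i).
$$
This identity holds for arbitrary vertex fugacities. The difference of probabilities in the definition of $D$ is the derivative of $\ln[q/(1-q)]$ with respect to $\ln\lambda_u$. Differentiating gives
$$
D(F,v)\le1+\sum_i q_i\,D(F_i,u_i). \tag{3}
$$

Each $u_i$ has at most four neighbors in $F_i$. Let $Y_j$ be the maximum of $\sqrt q\,D(F,v)$ over all pairs in which $v$ lies in layer $j$ and has at most four neighbors in $F$. For such a pair, pad the $q_i$ with zeros and set $\sqrt\alpha=\frac14\sum_i\sqrt{q_i}$. Concavity of $\ln(1-s^2)$ gives $\prod_i(1-q_i)\le(1-\alpha)^4$. Hence
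$$
\sum_i\sqrt{q\,q_i}\le\kappa_j:=\max_{0\le\alpha\le1}4\sqrt{\frac{\alpha\lambda_j(1-\alpha)^4}{1+\lambda_j(1-\alpha)^4}}.
$$
Multiplying Eq. (3) by $\sqrt q$ yields $Y_1\le1+\kappa_1Y_2$ and $Y_2\le1+\kappa_2Y_1$.

Let $\alpha_1,\alpha_2$ attain the two maxima. Put $s=\sqrt{\alpha_1\alpha_2}$ and $U=(1-\alpha_1)^2(1-\alpha_2)^2$, so that $U\le(1-s)^4$. Since $\lambda_1\lambda_2=1$, the Cauchy–Schwarz inequality gives
$$\big[1+\lambda_1(1-\alpha_1)^4\big]\big[1+\lambda_2(1-\alpha_2)^4\big]\ge(1+U)^2.$$
Consequently
$$
\kappa_1\kappa_2\le\frac{16sU}{1+U}\le\frac{16s(1-s)^4}{1+(1-s)^4}<1 .
$$
The last inequality holds because $(16s-1)(1-s)^4$ has maximum $243/256$ on $[0,1]$, attained at $s=1/4$. Thus $Y_j\le(1+\kappa_j)/(1-\kappa_1\kappa_2)$. By Eq. (3), $D(F,v)\le1+5\max_jY_j$ for all $F$ and $v$.

Fixing the states of some vertices leaves a hard-core measure on an induced subgraph. The bound on $D$ therefore bounds the eigenvalues of the influence matrix under every such conditioning. This property is called spectral independence. Moreover, every nonzero conditional one-vertex probability is at least $k^{-6}$.

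For bounded-degree spin systems with these two properties, Theorem 1.7 of Ref. [14] gives block factorization of entropy. For the two layers, it states that every $f\ge0$ satisfies
$$
\operatorname{Ent}_\pi f\le C\big(\pi[\operatorname{Ent}_1f]+\pi[\operatorname{Ent}_2f]\big),
$$
where $\operatorname{Ent}_j$ is the entropy over layer $j$ conditional on the other layer.

Take $f$ to be the density of the law of $I_t$ with respect to $\pi$. The term for the layer just resampled vanishes. By the chain rule, the other term is the entropy lost in the next round. The relative entropy thus shrinks by a factor $1-1/C$ per round. It is at most $CN$ at $t=1$, and Pinsker's inequality completes the proof. ∎

*Proof of Theorem 1(iii).* For bipartite $G$, the cover $\hat G$ consists of two copies of $G$. Each copy carries the uniform measure $\mu$ on independent sets, and its two sides are resampled alternately.

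For $d\ge6$, the fugacity $1$ exceeds the tree threshold $(d-1)^{d-1}/(d-2)^d$. We use two facts about a random bipartite $d$-regular graph in this regime [11–13]. First, the exponential growth rate of the expected number of independent sets with given densities on the two sides is maximal only at two points $(\rho_+,\rho_-)$ and $(\rho_-,\rho_+)$, with $\rho_+>\rho_-$. Second, at these points the actual number is at least $1/n$ times its expectation, with probability $1-o(1)$. These are Lemmas 1 and 6 of Ref. [13]. The hypothesis of the latter is verified for $d\ge6$ in Ref. [12].

Write $M(I)=|I\cap V_2|-|I\cap V_1|$. By these facts and Markov's inequality, there is $\epsilon>0$ such that almost every $G$ satisfies
$$
\mu(|M|\le\epsilon n)\le e^{-cN}\min\{\mu(M>\epsilon n),\ \mu(M<-\epsilon n)\}.
$$

Start one copy from $\mu(\cdot\mid M>\epsilon n)$, and carry out each round as $n$ single-vertex updates. Each update preserves $\mu$ and changes $M$ by at most one. The law at every moment is at most $\mu/\mu(M>\epsilon n)$. The chain therefore leaves $\{M>\epsilon n\}$ within $T$ rounds with probability at most $nTe^{-cN}$.

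The updates preserve the order "more on $V_2$ and fewer on $V_1$." The same bound therefore holds from the maximal state $I=V_2$. The start biased toward $V_2$ is the result of one round applied to this state in both copies. The sum of the two values of $M$ at time $t+1$ is the excess of wins of $V_2$ in rounds $t$ and $t+1$. Proposition 1 transfers the conclusion to the true game. The argument for $V_1$ is the same. ∎

### C. Reduced dynamics for general $p$

Let $G$ be $d$-regular, and put
$$
a_t=(1-p)\theta_t,\qquad b_t=\frac{p\theta_t}{1-a_t},\qquad w_t=b_t(1-a_{t-1})^{d-1},\qquad\Lambda_t=dw_t .
$$
Note that $w_t\le b_t\le\theta_t\le1-1/k$. With independent Bernoulli variables $S_t(x)$ and $B_t(x)$ of means $a_t$ and $b_t$, Eq. (1) is realized by
$$
\eta_t(x)=\max\Big\{S_t(x),\ B_t(x)\prod_{y\in\partial x}\big(1-\eta_{t-1}(y)\big)\Big\}. \tag{4}
$$

Call $x$ *marked* in round $t$ if $B_t(x)=1$ and $S_{t-1}=0$ on $\partial x$. This has probability $(1-a_{t-1})w_t$. The sets $\Omega_t$ of marked agents are independent for different $t$.

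Let $H_t$ be the set of agents at none of whose neighbors the second term in Eq. (4) equaled one in round $t-1$. For $t\ge2$,
$$
\eta_t=\max\{S_t,\mathbf 1_{H_t\cap\Omega_t}\},\qquad
H_{t+1}=\{x:\ \partial x\cap\Omega_t\cap H_t=\emptyset\}. \tag{5}
$$
The set $H_t$ is independent of the variables that define $\Omega_t,\Omega_{t+1},\dots$.

Each $\Lambda_t$ increases with $p$. As $d\to\infty$, direct substitution gives
$$
\begin{aligned}
\Lambda_1=\Lambda_2&\to e^{1-s/2}&&\text{if }k_1=k_2\text{ and }d(1-p)=2\ln\tfrac d{2e}+s,\\
\Lambda_t&=d^{\,1-\beta\theta_{t-1}+o(1)}&&\text{if }d(1-p)=\beta\ln d .
\end{aligned}
$$
If Theorem 2 failed, it would fail along a sequence $d\to\infty$, $p=p(d)$. After passing to a subsequence, it therefore suffices to prove the following four statements for large $d$.

* **(R1)** If $\min_t\Lambda_t\le1/3$, the agents relax.
* **(R2)** If $k_1=k_2$ and $\Lambda_t\to\Lambda<e$, the agents relax.
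* **(S1)** If $k_1=k_2$ and $\Lambda_t\to\Lambda\in(e,\infty)$, the agents split.
* **(S2)** If $\Lambda_t\to\infty$ and $\ln\Lambda_t=o(\Lambda_{t+1})$ for both parities of $t$, the agents split.

One local construction serves in both directions. Fix $G\in\mathcal G_d$, an agent $x$, a round $t$ and a set $H\subset V$. For $y\in\partial x$, define the events
$$
\begin{aligned}
K_y&=\{B_{t+1}(y)=1,\ S_t=0\text{ on }\partial y\setminus\{x\}\},\\
Q_y&=\{(\partial y\setminus\{x\})\cap H\cap\Omega_t=\emptyset\}.
\end{aligned}
$$
Since there is no cycle of length at most six, these $2d$ events involve disjoint sets of variables and are independent. If $S_t(x)=0$, then $K_y$ is the event $y\in\Omega_{t+1}$.

For $z\in\partial y$ to be marked in round $t$, it is necessary that $B_t(z)=1$ and $S_{t-1}=0$ on $\partial z\setminus\{y\}$. These conditions are independent for different $z$, and each has probability $w_t$. With $j_y=|\partial y\cap H|$, we obtain
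$$
\Pr K_y=w_{t+1},\qquad\Pr Q_y\ge\Pr[\partial y\cap H\cap\Omega_t=\emptyset]\ge(1-w_t)^{j_y}. \tag{6}
$$

### D. Relaxation

Run two copies of Eq. (5) with the same variables $S,B$. Let $\Delta_t$ be the maximum over $x$ of the probability that they disagree on whether $x\in H_t$. The two winner configurations differ with probability at most $N\Delta_t$, so it suffices to show $\Delta_t\le Ce^{-ct}$.

Define the *children* of $(x,t+1)$ to be the pairs $(y,t)$ with $y\in\partial x\cap\Omega_t$. A disagreement at a node requires a disagreement at one of its children. Hence
$$
\Delta_{t+1}\le(1-a_{t-1})\Lambda_t\,\Delta_t . \tag{7}
$$

*Proof of (R1).* Choose the parity of $t$ so that $\Lambda_t\le1/3$. If $(x,t+2)$ has a childless child, then $x\notin H_{t+2}$ in both copies. Let $Z$ be the number of grandchildren of $(x,t+2)$ if it has no childless child, and zero otherwise. The marks are independent of the two sets $H_t$, so $\Delta_{t+2}\le\Delta_t\max_x\mathbb EZ$. There are three contributions to $\mathbb EZ$.

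The grandchild $(x,t)$ contributes at most $w_t$.

On the event $x\in\Omega_t$, any other grandchild $(z,t)$ requires both $x$ and $z$ to be marked. They have exactly one common neighbor, so this has probability at most $w_t^2$. The contribution is at most $d^2w_t^2=\Lambda_t^2$.

On the event $x\notin\Omega_t$, take $H=V$ in Eq. (6), so that $\Pr Q_y\ge1-\Lambda_t\ge2/3$. A grandchild $(z,t)$ reached through $y$ is counted only if $K_y$ holds, $z\in\Omega_t$, and $K_{y'}\cap Q_{y'}$ fails for every other $y'\in\partial x$. These events are independent. The contribution is at most
$$
d^2w_{t+1}w_t\big(1-\tfrac23w_{t+1}\big)^{d-1}\le\tfrac32\Lambda_t,
$$
where we used $du(1-u)^{d-1}\le1$.

Altogether $\mathbb EZ\le\frac16+\frac19+\frac12=\frac79$. This gives exponential decay along one parity, and Eq. (7) gives it along the other. ∎

*Proof of (R2).* If $\Lambda<1$, Eq. (7) suffices. Otherwise the bound $\Lambda_t\le d(1-a_{t-1})^{d-1}$ shows that $a:=a_1=a_2=O(d^{-1}\ln d)$.

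Fix $T$, and label the descendants of $(x,t+T)$ with three symbols, as in Ref. [9]. Nodes at time $t$ receive "?". A later node receives 1 if all its children have label 0, receives 0 if some child has label 1, and receives "?" otherwise. By Eq. (5), labels 0 and 1 give the correct membership in $H$ whatever $H_t$ may be. A disagreement at the root thus requires a path of "?" nodes ending in a disagreement at time $t$. Therefore
$$
\Delta_{t+T}\le m_T\Delta_t,
$$
where $m_T$ is the supremum, over $G\in\mathcal G_d$ and $x$, of the expected number of "?" paths from the root to time $t$.

We compute the limit of $m_T$. Two agents have at most one common neighbor. For fixed $l$, any $l$ distinct agents are therefore all marked with probability $(\Lambda/d)^l(1+o(1))$, uniformly. For a bounded set of distinct parents, the probability of a shared child tends to zero. By the method of factorial moments, their numbers of children converge to independent Poisson variables of mean $\Lambda$. Different generations use independent marks. Hence the first $T$ generations converge in law to a Poisson Galton–Watson tree, uniformly in $G$ and $x$.

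The expected number of all paths of length $T$ is $[(1-a)\Lambda_t]^T$. This tends to $\Lambda^T$, its value on the limiting tree, so the path counts are uniformly integrable. Thus $m_T$ converges to its value $\bar m_T$ on that tree.

For a node of the tree $j$ levels above time $t$, let $u_j$ be the probability of label 1, and let $v_j$ be the probability of a label other than 0. Put $\phi(u)=e^{-\Lambda u}$. The children with different labels form independent Poisson families, so
$$
u_{j+1}=\phi(v_j),\qquad v_{j+1}=\phi(u_j),\qquad\bar m_{j+1}=\Lambda\phi(u_j)\,\bar m_j .
$$
The derivative of $\phi\circ\phi$ is $\Lambda^2\phi\,e^{-\Lambda\phi}\le\Lambda/e<1$. Hence $u_j$ converges to the fixed point $u_*$ of $\phi$.

Since $\Lambda u_*e^{\Lambda u_*}=\Lambda<e$, we have $\Lambda\phi(u_*)=\Lambda u_*<1$. It follows that $\bar m_T\to0$. Choose $T$ with $\bar m_T<1/2$. Then $m_T\le1/2$ for large $d$, and $\Delta_t$ decays exponentially. ∎

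### E. Stability of split states

We show that once $H_t$ is sparse on $V_1$, it remains so. Fix $\gamma,J>0$. Condition on $H_t$, and suppose that $H=H_t\cap V_1$ satisfies
$$
|H|\le\gamma n/\Lambda_t. \tag{8}
$$

The average of $j_y$ over $V_2$ is $d|H|/n\le\gamma/w_t$. Equation (6) and Jensen's inequality give
$$
\mathbb E|H_{t+1}\cap V_2|\ge n(1-w_t)^{\gamma/w_t}. \tag{9}
$$

Next take $x\in V_1$. Suppose that $x\notin H\cap\Omega_t$, that $S_t(x)=0$, and that $K_y\cap Q_y$ holds for some $y\in\partial x$. Then $y\in H_{t+1}\cap\Omega_{t+1}$, so $x\notin H_{t+2}$. Put $\bar\jmath_x=d^{-1}\sum_{y\in\partial x}j_y$. By Eq. (6), independence and Jensen's inequality,
$$
\Pr[x\in H_{t+2}]\le w_t\mathbf 1_H(x)+a_t+\exp\big[-\Lambda_{t+1}(1-w_t)^{\bar\jmath_x}\big].
$$

We have $\bar\jmath=d^{-1}\mathbf A^2\mathbf 1_H$, where $\mathbf A$ is the adjacency matrix. The vector $\mathbf 1_H-(|H|/n)\mathbf 1_{V_1}$ is orthogonal to the eigenvectors for $\pm d$, and its squared norm is at most $|H|$. The spectral assumption therefore gives
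$$
\sum_{x\in V_1}\big(\bar\jmath_x-d|H|/n\big)^2\le81|H| .
$$
At most $81|H|/J^2$ agents thus have $\bar\jmath_x>\gamma/w_t+J$. Summing over $x$, we obtain
$$
\frac{\Lambda_t}n\,\mathbb E|H_{t+2}\cap V_1|\le\Gamma_t:=\gamma w_t+a_t\Lambda_t+\frac{81\gamma}{J^2}+\Lambda_t\exp\big[-\Lambda_{t+1}(1-w_t)^{\gamma/w_t+J}\big]. \tag{10}
$$

**Lemma 1.** *The agents split on $\mathcal G_d$ if there are $\gamma,J>0$ such that, for both parities of $t$,*
$$
\Gamma_t<\gamma\qquad\text{and}\qquad(1-w_t)^{\gamma/w_t}>\gamma/\Lambda_{t+1}. \tag{11}
$$

*Proof.* Extend $S,B$ to all integer times, and run Eq. (5) from $H_0=V_2$. Set also $H_{-1}\cap V_1=\emptyset$, which is consistent with $H_0\supset V_2$. Then Eq. (8) holds at $t=-1$ and $t=0$.

Recall that $\Lambda_{t+2}=\Lambda_t$. By Eqs. (10) and (11) and bounded differences, Eq. (8) passes from $t$ to $t+2$ with overwhelming probability. It therefore holds for $e^{cN}$ rounds. Equations (9) and (11) then give $|H_t\cap V_2|-|H_t\cap V_1|\ge cN$ throughout these rounds, with overwhelming probability.

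Put $\tilde\eta_t=\max\{S_t,\mathbf 1_{H_t\cap\Omega_t}\}$. Given $H_t$, its expected number of winners on $V_i$ is
$$a_tn+(1-a_t)(1-a_{t-1})w_t|H_t\cap V_i|.$$
By bounded differences, $\tilde\eta_t$ has at least $cN$ more winners on $V_2$ than on $V_1$ in each of these rounds.

The process $\tilde\eta$ obeys Eq. (4) for $t\ge1$. The biased start can be realized as $\eta_0=0$ on $V_1$ and $\eta_0=\max\{S_0,B_0\}$ on $V_2$. Then $\eta_0\le\tilde\eta_0$ on $V_1$ and $\eta_0\ge\tilde\eta_0$ on $V_2$. Equation (4) preserves these inequalities, so $\eta$ has at least the same excess. Proposition 1 transfers it to the true game. The two sides can be interchanged throughout. ∎

*Proof of (S1).* Here $w_t=O(1/d)$ and $a_t=O(d^{-1}\ln d)$. Take $\gamma=1$ and $J=\sqrt d$. Then $\Gamma_t\to\Lambda e^{-\Lambda/e}$, which is less than one for every $\Lambda\ne e$. The second condition in Eq. (11) tends to $1/e>1/\Lambda$, which holds because $\Lambda>e$. ∎

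*Proof of (S2).* Take $\gamma=3k^2$ and $J^2=243k$. Since $a_t\le ka_{t-1}$,
$$a_t\Lambda_t\le k\,d\,a_{t-1}(1-a_{t-1})^{d-1}\le k.$$
The first three terms of $\Gamma_t$ therefore total at most $\gamma(1-1/k)+k+k=\gamma-k$.

Because $w_t\le1-1/k$, the factor $(1-w_t)^{\gamma/w_t+J}$ is bounded below by a positive constant depending only on $k$. The last term of $\Gamma_t$ thus tends to zero, as does $\gamma/\Lambda_{t+1}$. Both conditions in Eq. (11) follow. ∎

This completes the proof of Theorem 2.

## V. A lattice example: emergence of inequality from a random start

The splitting results above concern an advantage that is present initially. We now give an example in which it arises spontaneously.

Place $h$ agents at each site of an $L\times L$ periodic square lattice, with $L$ even. Each agent observes the $4h$ agents at the adjacent sites. The network is vertex-transitive, and $h=1$ gives the square lattice used in Ref. [4]. Let $t_L=\lfloor\exp(L^{3/2})\rfloor$. In this section, $R_x$ is the fraction of the rounds $t_L+1,\dots,t_L+T$ of the true game won by agent $x$.

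**Theorem 3.** *Let $p=1$, use the random start, and condition on the grouping $(g_1,g_2)$ formed in round 0. Let $x,y$ be neighbors. Let first $L\to\infty$ and then $T\to\infty$.*

*(i) If $k_1\ne k_2$ or $h=1$, then $(R_x,R_y)$ converges in law to a constant $(r,r)$.*

*(ii) If $k_1=k_2$ and $h\ge3$, there are $r_+>r_-$ such that $(R_x,R_y)$ converges in law to the following distribution. It equals $(r_+,r_-)$ or $(r_-,r_+)$ with probability $1/4$ each. With probability $1/2$, both coordinates equal $(r_++r_-)/2$.*

For $h\ge3$, an odd number of resources thus guarantees equal success rates in this limit. By Proposition 1, an even number does not.

*Proof.* Call a site occupied if it contains a winner. A site with no occupied neighbor in round $t-1$ becomes occupied with probability $1-(1-\theta_t)^h$. As in Sec. IV B, the site process consists of two chains driven by independent draws. Each alternately resamples the two sublattices of a hard-core measure $\nu$ on the torus. The two sublattices have fugacities
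$$z_i=(1-\theta_i)^{-h}-1,\qquad i=1,2.$$
A given site is updated by one chain in odd rounds and by the other in even rounds.

*Equilibration.* We use canonical paths [23]. Number the columns $1,\dots,L$. To pass from a configuration $\sigma$ to a configuration $\tau$, first empty columns $L$ and $1$. For $j=1,\dots,L-1$, empty column $j+1$ and then fill column $j$ as in $\tau$. Finally fill column $L$. All changes are made one site at a time, and every intermediate configuration is admissible.

For some $j$, an intermediate configuration $\omega$ agrees with $\tau$ on the columns before $j$, and with $\sigma$ strictly between columns $j+1$ and $L$. Let $\omega^*$ make the opposite choices on these two ranges and be empty on columns $j,j+1,L$. Then $\omega^*$ is admissible, and
$$\nu(\sigma)\nu(\tau)\le e^{CL}\nu(\omega)\nu(\omega^*).$$
The pair $(\omega,\omega^*)$ determines $(\sigma,\tau)$ up to $L2^{6L}$ possibilities. The canonical-path bound therefore gives
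$$\operatorname{Var}_\nu f\le e^{CL}\sum_u\nu[\operatorname{Var}_uf],$$
where $\operatorname{Var}_u$ is the conditional variance over site $u$.

Each summand is at most $\|f-Pf\|_2^2$, where $P$ resamples the sublattice containing $u$. Let $f$ be the density of the chain, which is invariant under the update just performed. The next round then reduces its variance by a factor $1-e^{-CL}$. The initial variance is at most $e^{CL^2}$.

At time $t_L$, the two chains are therefore within $o(1)$, in total variation, of independent stationary configurations. Since $t_L+T\le e^{cN}$ for large $L$, Proposition 1 allows us to replace the true game by the clocked one.

*Infinite-volume limit.* For fixed $T$, the pair $(R_x,R_y)$ depends only on a bounded region at time $t_L$ and on later draws in that region. Every subsequential local limit of $\nu$ is a hard-core Gibbs measure on $\mathbb Z^2$. We use three facts about these measures.

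1. There is only one if $z_1\ne z_2$ [24], or if $z_1=z_2=1$ [10].
2. If $z_1=z_2>5.3506$, the extremal measures favoring the even and the odd sublattice are distinct [25].
3. If $z_1=z_2$, every Gibbs measure is a mixture of these two [26].

In case (i), each chain converges locally to the unique Gibbs measure for its fugacities. In case (ii), $z_1=z_2=2^h-1\ge7$. By translation invariance, each chain then converges to the equal mixture of the two extremal measures. These measures are stochastically ordered, distinct, and exchanged by a unit shift. Their favored and unfavored sublattices therefore have densities $\varrho_+>\varrho_-$.

*Time averages.* In an extremal Gibbs measure, the two sublattice updates $P_1,P_2$ are orthogonal projections in $L^2$. By von Neumann's theorem, $(P_1P_2)^j$ converges strongly to the projection onto the functions fixed by both. Such a function is almost surely unchanged by adding or removing one particle, and hence by any admissible finite modification. It is thus tail measurable, and so constant by extremality.

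Time correlations consequently tend to zero, and the occupation frequency of each site converges in $L^2$ to its density. Given the site process, an agent at an occupied site wins with probability $\theta_t/[1-(1-\theta_t)^h]$, independently over rounds.

In case (i), the limit of $R_x$ is therefore deterministic, and by symmetry it is the same for all agents. In case (ii), each chain independently favors the sublattice of $x$ or that of $y$, with equal probability. This gives the stated law, with $r_\pm=\varrho_\pm/[2(1-2^{-h})]$. ∎

## VI. Conclusions and discussions

Grouping of resources can be accompanied by a grouping of the agents, which a well-mixed theory cannot describe. Our findings are the following.

First, for $p=1$ the two-group states have an exact stationary law on every network. Six is the smallest degree at which agents can split, whatever the number of resources. Second, on high-degree bipartite expanders without short cycles, splitting has a sharp threshold in $p$, whose leading order is set by the size of the larger group. Third, on a lattice with at least three agents per site and $p=1$, inequality can arise from a symmetric start, and it does so only for groups of equal size.

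Several questions remain open. We have not treated agents with inertia ($m<1$) or states with three or more groups. The waiting time in Theorem 3 is very long, and the case of equal groups with $h=2$ is not covered.

We also do not know whether relaxation at degree at most five holds for all $p<1$. Equation (7), which is valid on every regular network, gives a partial answer. Over two rounds, its factor is at most
$$\Big[\frac{pd}2\Big(\frac{1+p}2\Big)^{d-1}\Big]^2 .$$
This is less than one for all $d$ when $p\le0.7$, and for $d=4$ when $p\le0.74$. On the square lattice, the agents therefore relax for $p\le0.74$ and for $p=1$. We expect that they do so in between.

## References

[1] W. B. Arthur, Am. Econ. Rev. **84**, 406 (1994).

[2] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[3] T. Zhou, B.-H. Wang, P.-L. Zhou, C.-X. Yang, and J. Liu, Phys. Rev. E **72**, 046139 (2005).

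[4] Z.-G. Huang, J.-Q. Zhang, J.-Q. Dong, L. Huang, and Y.-C. Lai, *Emergence of grouping in multi-resource minority game dynamics*, arXiv:1204.2867.

[5] J.-Q. Zhang, Z.-G. Huang, J.-Q. Dong, L. Huang, and Y.-C. Lai, Phys. Rev. E **87**, 052808 (2013).

[6] J.-Q. Dong, Z.-G. Huang, L. Huang, and Y.-C. Lai, Phys. Rev. E **90**, 062917 (2014).

[7] N. F. Johnson, P. M. Hui, R. Jonson, and T. S. Lo, Phys. Rev. Lett. **82**, 3360 (1999).

[8] M. Anghel, Z. Toroczkai, K. E. Bassler, and G. Korniss, Phys. Rev. Lett. **92**, 058701 (2004).

[9] A. E. Holroyd, I. Marcovici, and J. B. Martin, Probab. Theory Relat. Fields **174**, 1187 (2019); arXiv:1503.05614.

[10] D. Weitz, *Counting independent sets up to the tree threshold*, Proc. STOC (2006).

[11] E. Mossel, D. Weitz, and N. Wormald, Probab. Theory Relat. Fields **143**, 401 (2009).

[12] A. Galanis, Q. Ge, D. Štefankovič, E. Vigoda, and L. Yang, Random Struct. Algorithms **45**, 78 (2014).

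[13] A. Galanis, D. Štefankovič, and E. Vigoda, Combin. Probab. Comput. **25**, 500 (2016); numbering as in arXiv:1203.2226.

[14] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, and E. Vigoda, *On mixing of Markov chains: coupling, spectral independence, and entropy factorization*, Electron. J. Probab. **27** (2022); numbering as in arXiv:2103.07459.

[15] X. Chen, J. Liu, and Y. Yin, *Uniqueness and rapid mixing in the bipartite hardcore model*, arXiv:2305.00186.

[16] J. Casse, I. Marcovici, and M. Poutrel, *Ergodicity of the hard-core PCA with a random walk method*, arXiv:2506.18632.

[17] R. M. Karp and M. Sipser, *Maximum matchings in sparse random graphs*, Proc. FOCS (1981).

[18] A. E. Holroyd and J. B. Martin, Random Struct. Algorithms **59**, 495 (2021).

[19] R. J. Baxter, Ann. Comb. **3**, 191 (1999).

[20] A. Lubotzky, R. Phillips, and P. Sarnak, Combinatorica **8**, 261 (1988).

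[21] L. Li, P. Lu, and Y. Yin, *Correlation decay up to uniqueness in spin systems*, Proc. SODA (2013).

[22] Z. Chen, K. Liu, and E. Vigoda, *Rapid mixing of Glauber dynamics up to uniqueness via contraction*, Proc. FOCS (2020).

[23] M. Jerrum and A. Sinclair, SIAM J. Comput. **18**, 1149 (1989).

[24] O. Häggström, Ark. Mat. **35**, 171 (1997).

[25] A. Blanca, Y. Chen, D. Galvin, D. Randall, and P. Tetali, Combin. Probab. Comput. **28**, 1 (2019).

[26] H.-O. Georgii and Y. Higuchi, J. Math. Phys. **41**, 1153 (2000); arXiv:math/9907186.
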